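# Identification and Estimation of an Additive Model with Cross-Terms and an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper I ask whether the link function in the additive model with cross-terms of Ponomareva (2009) needs to be known. I consider twice continuously differentiable models on a cube, with one product for each pair of covariates and a link whose derivative does not vanish. Under a nondegeneracy condition on the level sets of the index, I list all cases in which the link is not identified. Apart from certain transformations of additive indexes, the only exceptions are the index $a(x^1)b(x^2)+c(x^3)/a(x^1)$ and its square. With two covariates and an increasing index, least squares recovers an identified link and index at the $L_2$ rate $n^{-2/5}$, except for one explicit family of saddle-shaped indexes. For that family the local minimax rate under normal errors is no faster than $n^{-1/4}$.

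## 1 Introduction

A link function and a multiplicative cross-term are two ways of letting the effect of one covariate depend on the level of another. Ponomareva (2009), building on Horowitz and Mammen (2004), uses both at once and treats the link as known. Without cross-terms the link need not be known: Horowitz (2001) and Horowitz and Mammen (2007) recover it together with the additive components. With cross-terms the two devices can imitate each other. For instance, the index $a(x^1)+b(x^2)$ with an exponential link gives the same regression as the index $e^{a(x^1)}e^{b(x^2)}$ with the identity link. One might guess that every ambiguity comes in this way from an underlying additive index.

I show that this guess misses exactly one family. The result covers any number of covariates supported on a cube, with twice continuously differentiable components and link. It requires that each interior value of the index be attained where at least two covariates have nonzero marginal effects. The additional family is $a(x^1)b(x^2)+c(x^3)/a(x^1)$, whose square again has one product for each pair of covariates.

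I then turn to estimation, for two covariates and an index that increases in both. Identification is enough for the $L_2$ rate $n^{-2/5}$ unless the index is an affine function of $a(x^1)^2+2a(x^1)b(x^2)-2b(x^2)^2$. At these indexes the link is identified, but no estimator is locally uniformly faster than $n^{-1/4}$, even with normal errors.

Section 2 sets out the model, the related literature and the estimator. Section 3 states the results, section 4 works through three examples, and section 5 concludes. The Appendix contains the proofs.

## 2 The Model

Let $d\ge2$ and $\mathcal X=[-1,1]^d$. The model is $Y=F(g(X))+U$ with $E[U|X]=0$, where the link $F$ is unknown and the index is

$$g(x)=\mu+\sum_{j=1}^d m_j(x^j)+\sum_{k<l}h_{kl}(x^k)\,h_{lk}(x^l).\tag{1}$$

Write $\mathcal M$ for the set of functions (1) with $C^2$ components. It contains both specifications in Ponomareva (2009). For $d=2$, I absorb $\mu$ and write

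$$g(x)=m_1(x^1)+m_2(x^2)+h_1(x^1)h_2(x^2).\tag{2}$$

The closest result is that of Horowitz and Mammen (2007, Proposition 3.1 and Theorem 3.2). They identify the link of a purely additive model and estimate it and the components at the one-dimensional rate. Their nested models allow a covariate to enter more than once, as it does in (1). For those models they obtain a rate for the regression function, but not identification of its parts.

Whether an interaction can be removed by a transformation is a classical question; see Tukey (1949), Scheffé (1959), and Berrington de González and Cox (2007). It corresponds to the case in which one of two competing indexes is additive. Here neither needs to be. Atzmon and Pinkus (2003) and Guillot, Khare and Rajaratnam (2017) describe the functions that keep the rank low for every matrix in a low-rank class. In an identification problem only one index is given, and the exceptions come from its special form.

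### 2.1 Identification and the Estimator

**Identification.** Call $g,\tilde g\in\mathcal M$ *equivalent* if $\tilde g=\phi(g)$, where $\phi$ is $C^2$ on $g(\mathcal X)$ and $\phi'$ has no zeros there. Under Assumptions 1 and 2 below, $(F,g)$ and $(\tilde F,\tilde g)$ give the same conditional mean exactly when this holds with $\phi=\tilde F^{-1}\circ F$. An affine $\phi$ can always be absorbed by the link. I therefore call $g$ *identified* if every equivalent index is an affine function of $g$. Once its location, scale and sign are fixed, the conditional mean then determines $g$, and it determines $F$ on the range of $g$.

**Least Squares Estimator.** Let $d=2$, and let $\|\cdot\|$ be the $L_2$ norm for the uniform distribution on $\mathcal X$. Let $\Theta_M$ be the set of pairs $(F,g)$, with $g$ of the form (2), such that:

- $m_1,m_2,h_1,h_2$ and their first derivatives are bounded by $M$, and these derivatives are $M$-Lipschitz;
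- $\partial_1g\ge1/M$, $\partial_2g\ge1/M$, $\int g=0$ and $\|g\|=1$;
- $F$ is defined on $\mathbb R$, $|F(0)|\le M$, $1/M\le F'\le M$, and $F'$ is $M$-Lipschitz.

A bounded set of univariate functions with uniformly Lipschitz derivatives has $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ in the supremum norm (Kolmogorov and Tikhomirov (1961)). Hence there is a set $\Theta_{M,n}\subset\Theta_M$ with $\log|\Theta_{M,n}|=O(n^{1/5})$ whose regression functions $F(g)$ approximate all those of $\Theta_M$ uniformly to within $n^{-2/5}$. The estimator $(\hat F,\hat g)$ minimizes $\sum_{i=1}^n\{Y_i-F(g(X_i))\}^2$ over $\Theta_{M,n}$.

## 3 Results

Call an interior point of $\mathcal X$ *regular* if at least two partial derivatives of $g$ are nonzero there. Let $T$ be the interior of the interval $g(\mathcal X)$.

**Assumption 1.** *The support of $X$ is $\mathcal X$.*

**Assumption 2.** *The index belongs to $\mathcal M$. The link is $C^2$ on the range of the index, and its derivative has no zeros there.*

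**Assumption 3.** *$T$ is nonempty, and each point of $T$ is the value of $g$ at a regular point.*

Assumption 3 holds, for example, if two partial derivatives of $g$ never vanish. Some condition of this kind is needed, because an index that depends on one covariate is equivalent to all of its smooth monotone transformations. In the statements below all univariate functions are $C^2$.

**Theorem 1** (Equivalent indexes). *Let Assumptions 1 through 3 hold, and let $\tilde g\in\mathcal M$ not be an affine function of $g$. Then $g$ and $\tilde g$ are equivalent if and only if one of the following holds on all of $\mathcal X$.*

*(a) $g=p(u)$ and $\tilde g=q(u)$, where $u$ is additive, $p$ and $q$ are polynomials of degree at most two, and $p'(u)q'(u)$ has no zeros.*

*(b) $g=p(u)$ and $\tilde g=q(u)$, where $u=a(x^k)+b(x^l)$ and $p'(u)q'(u)$ has no zeros. Each of $p$ and $q$ is a polynomial of degree at most two or has the form $\alpha e^{\lambda\tau}+\beta\tau+\gamma$.*

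*(c) Up to order and nonconstant affine transformations, the two indexes are $v$ and $v^2$, where*

$$v(x)=a(x^j)\,b(x^k)+\frac{c(x^l)}{a(x^j)}.\tag{3}$$

*Here $a$ and $v$ have no zeros, and $j,k,l$ are distinct. If $d=2$, then $c$ is a constant.*

**Corollary 2.** *Under Assumptions 1 through 3, $g$ is identified if and only if it is not an affine function of one of the following:*

*(i) $u$ or $u^2$, where $u$ is additive and has no zeros;*

*(ii) $e^u+\beta u$, where $u=a(x^k)+b(x^l)$ and $e^u+\beta$ has no zeros;*

*(iii) $v$ or $v^2$, with $v$ as in Theorem 1(c).*

If $g$ depends on four or more covariates, only (i) can occur. If it has exactly one nontrivial cross-term and also depends on a third covariate, none of the three can occur. With a single cross-term, the difficult case is therefore $d=2$, which I now consider for estimation.

**Assumption 4.** *The observations are i.i.d. The density of $X$ is bounded and bounded away from zero on $\mathcal X$. There is a constant $C_U$ such that $E[\,|U|^j\,|X]\le C_U^j\,j!$ for all $j\ge1$.*

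**Assumption 5.** *$d=2$, and $(F_0,g_0)\in\Theta_M$ satisfies Assumption 2.*

Assumption 5 implies Assumption 3 for $g_0$. Define the neighborhood

$$\mathcal N_\eta=\{(F,g)\in\Theta_M:\ \|F(g)-F_0(g_0)\|\le\eta\}.$$

Call $g_0$ a *singular saddle* if, for some functions $a$ and $b$,

$$g_0(x)=\mu\pm\{a(x^1)^2+2a(x^1)b(x^2)-2b(x^2)^2\}.\tag{4}$$

**Theorem 3** (Rates of convergence). *Let Assumptions 1, 4 and 5 hold.*

*(a) If $g_0$ is identified and is not a singular saddle, there are $\eta>0$ and $C<\infty$ such that*

$$\sup_{(F,g)\in\mathcal N_\eta}E\left[\|\hat g-g\|^2+\|\hat F(g)-F(g)\|^2\right]\le Cn^{-4/5}.$$

*(b) If $g_0$ is a singular saddle, it is identified. Suppose in addition that $M$ is sufficiently large and that $U\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$. Then for every $\eta>0$,*

$$\liminf_{n\to\infty}\ n^{1/2}\inf_{\check g}\sup_{(F,g)\in\mathcal N_\eta}E\|\check g-g\|^2>0,$$

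*where the infimum is over all estimators. The same lower bound holds for the link, with loss $\|\check F(g)-F(g)\|^2$.*

When the components are centered, $m_1$, $m_2$ and $h_1h_2$ are orthogonal projections of $g$, so they inherit the rate in part (a). The exponent $1/4$ in part (b) is familiar from parametric models with singular information (Rotnitzky, Cox, Bottai and Robins (2000)). Theorem 3 shows that (4) is the only identified case in which this singularity arises.

## 4 Examples

Corollary 2 is easy to check for a nonadditive index (2). Cases (i) and (ii) are functions of an additive index, so $\partial_1g/\partial_2g$ is a product of univariate functions wherever it is defined. The same is true in case (iii) with $c=0$. In case (iii) with $c\ne0$, one main effect $m_j$ is a nonzero multiple of $1/(h_j+\text{const})$ plus an affine function of $h_j$.

**Example 1.** The index in Design 1 of Ponomareva (2009) is $\sin(\pi x^1)+\Phi(3x^2)+x^1x^2$. It is analytic, its critical points are isolated, and it is constant on no horizontal or vertical segment, so Assumption 3 holds. It has neither of the two properties above. The logistic link of that design is therefore identified and need not be assumed.

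**Example 2.** The index (3) has the form of the inventory cost in Baumol (1952), with order size $a$, holding cost $b$ and ordering cost $c$. Its square,

$$v^2=a^2b^2+2bc+c^2/a^2,$$

is again of the form (1). For positive $v$, the pairs $(F,v)$ and $(F(\sqrt{\cdot}\,),v^2)$ have the same conditional mean. Yet when $a$ and $b$ vary and $c\neq0$, no transformation makes $v$ additive.

**Example 3.** All three regimes occur among quadratic indexes. After normalization, let

$$g(x)=(3+x^1)^2+(3+x^1)x^2+\gamma\,(x^2)^2,\qquad|\gamma|<1.$$

At $\gamma=1/4$ the index is the square of an additive function and is not identified. At $\gamma=-1/2$ it is a singular saddle. For every other $\gamma$ the rate $n^{-2/5}$ is attained.

## 5 Conclusion

Under Assumptions 1 through 3, the link of an additive model with cross-terms is identified outside three explicit families. With two covariates and an increasing index, one further family has to be excluded to estimate the model at the rate $n^{-2/5}$. For that family I prove only the lower bound $n^{-1/4}$, and not that it is attained. Rates for $d>2$ and limit distributions are left open.

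## 6 Appendix

I write $\langle\cdot\rangle$ for linear span. Rectangles are open and have sides parallel to the axes. A *slice* of a function is obtained by fixing all but two covariates. A *product* is a function $a(x^1)b(x^2)$, and the *rank* of a function of two variables is the least number of products that sum to it.

Call $g$ *quasi-additive* on a rectangle if $\rho(g)$ is additive there for some $C^1$ function $\rho$ with $\rho'\ne0$. Call it *nowhere quasi-additive* if this holds on no subrectangle. I use two classical facts about rectangles on which $\partial_1g\,\partial_2g\ne0$.

**(Q1)** $g$ is locally quasi-additive if and only if $\partial_1g/\partial_2g$ is a product. Both conditions say that its gradient is parallel to that of an additive function.

**(Q2)** Let $g$ have the form (2) with $C^2$ components. Then $H=\partial_1\partial_2g/(\partial_1g\,\partial_2g)$ is $C^1$, and

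$$\partial_1\partial_2\,\rho(g)=\{\rho''(g)+\rho'(g)H\}\,\partial_1g\,\partial_2g.$$

If $\rho(g)$ is additive, then $\rho$ is $C^2$, because $\rho'(g)\partial_1g$ does not depend on $x^2$. So $g$ is quasi-additive if and only if $H$ is a function of $g$. In particular, suppose that every subrectangle contains one on which $g$ is quasi-additive. Then the Jacobian of $(g,H)$ vanishes identically, and $H$ is a function of $g$ near every point.

**Proof of Theorem 1.** Four lemmas come first. Lemma 5 is the main step, and it is used again for Theorem 3.

**Lemma 4.** *Let $g$ be $C^1$ on an open box, and let each point of an open interval $T$ be a value of $g$ at a regular point. Let $\psi$ be continuous on $T$, and suppose that $\psi(g)$ agrees on $g^{-1}(T)$ with a finite sum of products of univariate functions. If $\psi$ vanishes on a subinterval of $T$, it vanishes on $T$.*

*Proof:* Suppose not. Up to symmetry, there is $z\in T$ such that $\psi=0$ on $[z-\varepsilon,z]$ and $\psi(z')\neq0$ for points $z'>z$ arbitrarily close to $z$. Take a slice through a regular point at level $z$. After reflecting coordinates, $g$ is strictly increasing in both arguments, and exceeds $z-\varepsilon$, on a small rectangle.

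Given $N$, choose points $(s_i,t_i)$ on the level curve $g=z$ with $s_1<\dots<s_N$. Then $g(s_i,t_j)<z$ for $i<j$. Raise each $t_i$ slightly, so that these inequalities persist and $g(s_i,t_i)=z'$. The matrix $[\psi(g(s_i,t_j))]$ is triangular with nonzero diagonal. So the slice has rank at least $N$ for every $N$, a contradiction. □

**Lemma 5.** *Let $g$ have the form (2) with $C^1$ components on a rectangle. Suppose that $\partial_1g\,\partial_2g\ne0$ and that $g$ is nowhere quasi-additive. Let $\psi$ be $C^1$, and let $f=\psi(g)$ have one of the following forms, with $C^1$ components:*

$$\text{(I)}\quad f=A_0(x^1)+B_0(x^2)+A_1(x^1)B_1(x^2),$$

$$\text{(II)}\quad f=A_0(x^1)+B_0(x^2)+A_1(x^1)h_2(x^2)+h_1(x^1)B_1(x^2).$$

*Then on some interval of values of $g$, either $\psi$ is a polynomial of degree at most two or, in case (I) only, it is the inverse of a quadratic polynomial.*

*Proof:* The hypotheses pass to subrectangles, so I shrink the rectangle freely. Since $g$ is not additive, I may assume $h_1'h_2'\ne0$ and use $s=h_1(x^1)$ and $t=h_2(x^2)$ as coordinates. Then

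$$g=A(s)+B(t)+st.$$

Put $w=\psi'(g)=f_t/g_t$. For fixed $t$ this is a rational function of $(s,A_1(s))$, so $\psi$ is $C^2$. If $\psi$ is affine on some interval there is nothing to prove, so assume $\psi'\psi''\ne0$. Because $g$ is nowhere quasi-additive, $f$ is additive on no subrectangle, and $w$ is neither additive nor a product on any subrectangle.

*Step 1: analyticity.* Put $(Q,\epsilon)=(B_1,0)$ in case (I) and $(Q,\epsilon)=(t,1)$ in case (II). In both cases $Q$ is nonconstant. The identity $f_s=wg_s$ reads

$$A'(s)\,w(s,t)-A_0'(s)-A_1'(s)Q(t)=\epsilon B_1(t)-t\,w(s,t).\tag{5}$$

Suppose that $w(s,\cdot)\in\langle1,Q\rangle$ for all $s$.

- In case (I), (5) gives $w(s,\cdot)\langle1,t\rangle=\langle1,Q\rangle$ for all $s$. Multiplication by $w(s,\cdot)/w(s',\cdot)$ then preserves $\langle1,t\rangle$, so this ratio is constant in $t$. Thus $w$ is a product.
- In case (II), $w=c_0(s)+c_1(s)t$, and (5) shows that $B_1(t)-c_1(s)t^2$ is affine in $t$. So $c_1$ is constant and $w$ is additive.

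Both are excluded. Hence $w(s_0,\cdot)$, $1$ and $Q$ are linearly independent for some $s_0$. Evaluate (5) at three suitable values of $t$ and apply Cramer's rule. Near $s_0$, this expresses $A',A_0',A_1'$ as rational functions of $(s,A_1)$ with nonvanishing denominators. So $A_1$ solves an analytic differential equation, and $A,A_0,A_1$ are analytic near $s_0$.

The same argument applies in $t$. I may therefore assume that all components are analytic, and that each of $A''$ and $B''$ either vanishes identically or has no zeros.

*Step 2: a point of tangency.* I want to evaluate identities where $g_s=0$ and $g_t\ne0$. The rectangle contains no such point, so I construct an algebraic substitute.

Let $K_1$ and $K_2$ be the fields of quotients of real analytic functions of $s$ and of $t$. The ring $R$ that they generate is an integral domain isomorphic to $K_1\otimes_{\mathbb R}K_2$. I claim that, after exchanging $s$ and $t$ if necessary, there is a unital homomorphism $\pi$ from $R$ to a field such that

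$$\pi(g_s)=0,\qquad\pi(g_t)\ne0.\tag{6}$$

Write $g_s=t-\alpha(s)$ and $g_t=s-\beta(t)$. By (Q1), $\alpha$ and $\beta$ are not both constant. Say $\alpha$ is not. Then

$$R/(g_s)=K_1\otimes_{\mathbb R(z)}K_2,$$

where $z$ acts as $\alpha$ on $K_1$ and as $t$ on $K_2$. A tensor product of field extensions in characteristic zero has no nonzero nilpotents (Bourbaki (1990), Chapter V, §15). So if $g_t$ is nonzero in this ring, it lies outside some prime ideal, and (6) follows.

Otherwise $s\otimes1=1\otimes\beta$. This means that $s=\varrho(\alpha)$ and $\beta=\varrho(t)$ for a nonconstant rational function $\varrho$. Exchanging $s$ and $t$, we either obtain the claim or find a rational function $\varrho_1$ with $t=\varrho_1(\beta)$. In the latter event $\varrho$ has degree one. Then $g_t/g_s=\{\varrho(\alpha)-\varrho(t)\}/(t-\alpha)$ is a product, contrary to (Q1). This proves the claim.

The map $\pi$ is injective on each of the fields $K_1$ and $K_2$. In particular $A''\neq0$, since otherwise $g_s$ would be a nonzero element of $K_2$. Also $\pi$ extends to $R[1/g_t]$, which contains every $\psi_j:=\psi^{(j)}(g)=(g_t^{-1}\partial_t)^jf$.

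*Step 3: constant coefficients.* Let $D=|A''|^{-1/3}\partial_s$, and put

$$y=Dg=DA+t\,Ds,\qquad \tilde y=Df=\psi_1y.$$

The Wronskian $Ds\,D^2A-DA\,D^2s$ equals $(Ds)^3A''=\pm1$. Hence $Ds$, $DA$ and $y$ all solve one equation $D^2y=ky$, with $k\in K_1$. We have $\pi(y)=\pi(\tilde y)=0$. Since $Ds\,Dy-y\,D^2s=\pm1$, we also have $\pi(Dy)\ne0$. Using $D\psi_j=\psi_{j+1}y$, we get

$$(D^2-k)\tilde y=\psi_3y^3+3\psi_2\,y\,Dy.\tag{7}$$

In case (I), $\tilde y=DA_0+B_1DA_1$. The functions $DA_0$ and $DA_1$ are linearly independent, since otherwise $\tilde y$ would be a nonzero product and $\pi(\tilde y)\ne0$. So they solve a common second-order linear equation, and

$$(D^2-k)\tilde y=\gamma D\tilde y+\delta\tilde y\quad\text{for some }\gamma,\delta\in K_1.$$

Their Wronskian is nonzero and equals $DA_1\,D\tilde y-\tilde y\,D^2A_1$. This gives $\pi(D\tilde y)\ne0$. As $D\tilde y=\psi_2y^2+\psi_1Dy$, it follows that $\pi(\psi_1)\neq0$.

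In case (II), $\tilde y=DA_0+t\,DA_1+B_1Ds$, so $(D^2-k)\tilde y$ lies in $K_1+K_1t$. This space has the $K_1$-basis $y,Dy$. Hence

$$(D^2-k)\tilde y=\gamma Dy+\delta y\quad\text{for some }\gamma,\delta\in K_1.$$

In both cases, applying $\pi$ to (7) gives $\gamma=0$. Put $(\Psi,e)=(\psi_1,1)$ in case (I) and $(\Psi,e)=(1,0)$ in case (II). Then $\pi(\Psi)\neq0$ and $D\Psi=e\psi_2y$. Dividing (7) by $y$ gives

$$\psi_3y^2+3\psi_2Dy=\delta\Psi.\tag{8}$$

Differentiate (8):

$$y\,\{\psi_4y^2+5\psi_3Dy+(3k-e\delta)\psi_2\}=\Psi\,D\delta.$$

Applying $\pi$ shows that $D\delta=0$. So $\delta$ is a constant and the expression in braces vanishes. Differentiate that expression:

$$y\,\{\psi_5y^2+7\psi_4Dy+(8k-e\delta)\psi_3\}+3\psi_2\,Dk=0.$$

Thus $\pi(\psi_2)\pi(Dk)=0$.

If $\delta=0$, then $y$ and $\tilde y$ solve the same equation, so $yD\tilde y-\tilde yDy=\psi_2y^3$ depends on $t$ only. It lies in $K_2$ and is annihilated by $\pi$, so it is zero. This contradicts $\psi''\ne0$. Hence $\delta\ne0$, and (8) gives $\pi(\psi_2)\ne0$. We conclude that $k$ is constant.

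Geometrically, the curve $(h_1,m_1)$ has constant affine curvature and is a conic. Losonczi (2003) uses similar repeated differentiation, along a diagonal, in the equality problem for Cauchy means.

*Step 4: solving for $\psi$.* Since $k$ is constant, $Dy=kg+b(t)$ and $y^2=kg^2+2b(t)g+c(t)$ for some functions $b$ and $c$. In the local coordinates $(z,t)=(g,t)$, equation (8) becomes

$$\{kz^2+2b(t)z+c(t)\}\psi'''(z)+3\{kz+b(t)\}\psi''(z)=\delta\Psi.\tag{9}$$

If $b$ and $c$ were both constant, $y$ would be a function of $g$. Then $D\rho(g)=1$ for some $\rho$, and $g$ would be quasi-additive. So we can subtract (9) at two values of $t$ to get

$$(2\Delta b\,z+\Delta c)\psi'''+3\Delta b\,\psi''=0,\qquad(\Delta b,\Delta c)\ne(0,0).$$

If $\Delta b=0$, then $\psi$ is quadratic. Otherwise $\psi=C_1|z-z_0|^{1/2}+C_2z+C_3$ with $C_1\ne0$. The left side of (9) is then a combination of $|z-z_0|^{-1/2}$, $|z-z_0|^{-3/2}$ and $|z-z_0|^{-5/2}$, with no constant term. In case (II) this contradicts $\delta\ne0$. In case (I) it forces $\delta C_2=0$, so $\psi$ is the inverse of a quadratic. □

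**Lemma 6.** *If $v$ has no zeros on $\mathcal X$ and $v,v^2\in\mathcal M$, then $v$ is additive or has the form (3), with $a$ free of zeros.*

*Proof:* Suppose that the $(1,2)$ cross-term of $v$ has nonconstant factors $h_1$ and $h_2$. Fix the remaining covariates $w$, and write the slice as $n_1(x^1)+n_2(x^2)+h_1h_2$. Its square has rank at most three.

Suppose first that both $\{1,n_1,h_1\}$ and $\{1,n_2,h_2\}$ are linearly independent. The slice is the inner product of $\xi=(n_1,1,h_1)^\top$ and $\zeta=(1,n_2,h_2)^\top$. Its square is the inner product of $\xi\xi^\top$ and $\zeta\zeta^\top$ in the six-dimensional space of symmetric matrices. Two nonproportional polynomials of degree at most two in the plane have common zeros only on a line and a finite set. So a connected plane curve not contained in a line satisfies at most one quadratic equation. The values of $\xi\xi^\top$ and of $\zeta\zeta^\top$ therefore each span at least five dimensions. The square has rank at least $5+5-6=4$, a contradiction.

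So suppose that $n_2\in\langle1,h_2\rangle$. The slice is then $m(x^1)+a(x^1)h_2$, with $a-h_1$ constant. Its square is $m^2+2ma\,h_2+a^2h_2^2$, and $1,h_2,h_2^2$ are independent. Since the square has only one cross-term, $ma=c+c'a^2$ for some constants $c,c'$. If $a$ had a zero, then $c=0$, and $v$ would vanish at a boundary point of $\{a\ne0\}$. Thus $a$ has no zeros, and the slice is $ab+c/a$ with $b=h_2+c'$. In the symmetric case the slice is $ab+\tilde c/b$, with $b$ free of zeros.

In either case the square of the slice is $a^2b^2$ plus an additive function. The $(1,2)$ cross-term of $v^2$ does not depend on $w$, and $1,h_j,h_j^2$ are independent. So the constants $a-h_1$ and $b-h_2$ do not depend on $w$. Hence

$$v=ab+\frac{c(w)}a+\frac{\tilde c(w)}b,\qquad c\tilde c=0,$$

where a term is absent if its denominator has a zero. Squaring gives

$$v^2=a^2b^2+(c^2a^{-2}+2\tilde ca)+(\tilde c^2b^{-2}+2cb).$$

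Neither $v$ nor $v^2$ has three-way interactions, and $1,a,a^{-2}$ are independent. So $c$ and $c^2$ are both additive in $w$, which means that $c$ depends on at most one covariate. The same holds for $\tilde c$.

Suppose that neither vanishes identically. As $c\tilde c=0$, they are nonconstant functions of the same covariate $x^l$. By connectedness they have a common zero, so $1,c^2,\tilde c$ are independent. The $(1,l)$ interaction $c^2a^{-2}+2\tilde ca$ of $v^2$ then needs two products, a contradiction. So one of $c,\tilde c$ vanishes identically, which gives (3). If both do, then $v=ab$, and $a$ has no zeros because $v$ has none. □

Call a function *admissible* if its second derivative is $Ce^{\lambda\tau}$, where $C$ and $\lambda$ may be zero. These are the functions in Theorem 1(b), and they extend to entire functions.

**Lemma 7.** *Suppose that on no subinterval is $\phi$ affine, quadratic, or the inverse of a quadratic. Let $(p(\tau),q(\tau))$ and $(p_1(\tau_1),q_1(\tau_1))$ be admissible parametrizations of the same arc of its graph, with $p'\neq0$ and $p_1'\ne0$. Then $\tau$ is an affine function of $\tau_1$.*

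*Proof:* Suppose first that $(z-z_0)\phi'=\kappa(\phi-z_1)$ on the arc, for constants $z_0,z_1$ and $\kappa\neq0$. Then $\kappa\notin\{1/2,1,2\}$, and

$$\frac{q'}{q-z_1}=\kappa\,\frac{p'}{p-z_0}\quad\text{on }\mathbb C.$$

A nonconstant admissible function takes each value with multiplicity at most two. Comparing residues shows that $p-z_0$ has no complex zeros. By Hadamard's factorization theorem it equals $Ce^{\lambda\tau}$. So $\tau$ is affine in $\log|z-z_0|$, and so is $\tau_1$.

Now suppose that $\phi$ satisfies no such equation. Admissibility gives

$$p'=\lambda p+b_1\tau+c_1,\qquad q'=\lambda_1q+b_2\tau+c_2.$$

If $(b_1,b_2)\ne(0,0)$, the relation $q'=\phi'p'$ can be solved for $\tau$, because $\phi'$ is nonconstant. If $b_1=b_2=0$, then $\lambda\lambda_1=0$ by our supposition, so $p$ or $q$ is affine. In each case $\tau$ is a rational function of $z$, $\phi(z)$ and $\phi'(z)$.

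It follows that $\tau=\vartheta(\tau_1)$, with $\vartheta$ meromorphic on $\mathbb C$. Since $p\circ\vartheta=p_1$ is entire, $\vartheta$ has no poles. By symmetry its local inverse is also entire. So $\vartheta$ is an injective entire function, and hence affine. □

I can now prove Theorem 1. For sufficiency, expanding $u^2$, $e^{\lambda u}$ and $v^2$ shows that all the listed functions belong to $\mathcal M$. The nonvanishing conditions make each pair equivalent.

For necessity, let $\tilde g=\phi(g)$. Polynomials in $g$ and $\tilde g$ are finite sums of products. By Lemma 4, any polynomial relation between $z$ and $\phi(z)$ that holds on an interval holds on $g(\mathcal X)$. In particular, $\phi$ is affine on no interval.

*Case 1: $\phi$ or $\phi^{-1}$ is quadratic on some interval.* It is then quadratic throughout. Up to order and affine transformations the indexes are $v$ and $v^2$, and $v$ has no zeros because $\phi'$ is finite and nonzero. Lemma 6 gives (a) or (c).

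*Case 2: neither is quadratic on any interval.* Take a regular point, with $\partial_kg\,\partial_lg\ne0$, and the $(k,l)$ slice through it. By Lemma 5(I) and (Q2), the slice is quasi-additive near that point. So locally $g=p(u)$ and $\tilde g=q(u)$, with $u=a(x^k)+b(x^l)$.

The mixed derivative $p''(u)a'b'$ of $g$ is a product, so $p''(\tau+\tau')$ is a product in $(\tau,\tau')$. If $p''$ has a zero, it vanishes on an interval, and hence identically by Lemma 4. Otherwise $\log|p''(\tau+\tau')|$ is additive, so the continuous function $\log|p''|$ is affine. Thus $p$ is admissible, and likewise $q$.

By Assumption 3, the graph of $\phi$ has an admissible parametrization near every point of $T$. By Lemma 7 and analyticity, these patch together. We obtain one admissible pair $(p,q)$ and an open interval $J$ such that $p$ maps $J$ diffeomorphically onto $T$ and $q=\phi\circ p$ on $J$.

The interval $J$ is bounded. Otherwise $p$ and $q$ would have finite limits at an infinite endpoint, so each would be an exponential plus a constant. Since $\phi'=q'/p'$ has a finite nonzero limit, the exponents would be equal, and $\phi$ would be affine.

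Next, $p'\ne0$ at each endpoint $\tau_0$ of $J$. Suppose not. Then $q'(\tau_0)=0$ as well. Writing $p''=Ce^{\lambda\tau}$ and $q''=C_1e^{\lambda_1\tau}$, we have

$$q'/p'=\text{const}\cdot\{1+\tfrac12(\lambda_1-\lambda)(\tau-\tau_0)+\cdots\},$$

with a nonzero constant. But $(q'/p')'=\phi''(p)p'$ tends to zero at $\tau_0$. So $\lambda_1=\lambda$, and again $\phi$ would be affine.

Hence $u=p^{-1}(g)$ is $C^2$ on $\mathcal X$, and $p'(u)q'(u)$ has no zeros. By the local representation and Lemma 7, $\partial_k\partial_lu=0$ at interior points where $\partial_kg\,\partial_lg\ne0$. It also vanishes on every open set where $\partial_kg\equiv0$ or $\partial_lg\equiv0$. These sets together are dense, so $u$ is additive.

If $u$ depends on only two covariates, we have (b). If it depends on three or more, the absence of three-way interactions in $g$ and $\tilde g$ gives $p'''=q'''=0$, which is (a). □

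**Proof of Corollary 2.** Every index in Theorem 1 is an affine function of one of (i) through (iii). Conversely, each of these has an equivalent index that is not an affine function of it. The pairs are $u$ with $u^2$, $e^u+\beta u$ with $u$, and $v$ with $v^2$. □

**Proof of Theorem 3.** Part (a) rests on the following inequality.

**Lemma 8.** *Under the conditions of Theorem 3(a), there are $\eta>0$ and $C<\infty$ such that*

$$\|\tilde g-g\|\le C\,\|\tilde F(\tilde g)-F(g)\|\quad\text{for all }(F,g)\in\mathcal N_\eta\text{ and }(\tilde F,\tilde g)\in\Theta_M.$$

*Proof:* First, $g_0$ is nowhere quasi-additive on some rectangle. Otherwise, by (Q2) and because the level curves of $g_0$ are connected, $H$ would be a continuous function of $g_0$ on $\mathcal X$. Then $g_0$ would be equivalent to an additive index, and would not be identified.

Suppose that the lemma is false. Then there are $(F_n,g_n)\in\mathcal N_{1/n}$ and $(\tilde F_n,\tilde g_n)\in\Theta_M$ with

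$$\|\tilde g_n-g_n\|>n\rho_n,\qquad\rho_n=\|\tilde F_n(\tilde g_n)-F_n(g_n)\|.$$

Since $\|\tilde g_n-g_n\|\le2$, we have $\rho_n\to0$. By the Arzelà–Ascoli theorem, pass to a subsequence along which the links and components converge in $C^1$ on compact sets.

*Step 1: both indexes tend to $g_0$.* Each limiting index is $\phi(g_0)$ for a $C^1$ function $\phi$ with $\phi'>0$. By Lemmas 5(I) and 4, $\phi$ is affine, quadratic, or the inverse of a quadratic on all of $g_0(\mathcal X)$. So the limit is $C^2$. Its components can be read off along coordinate lines, so it lies in $\mathcal M$ and is equivalent to $g_0$. By identification and the normalization, it equals $g_0$.

*Step 2: a normalized sequence.* Put $\phi_n=\tilde F_n^{-1}\circ F_n$, so that $\|\phi_n(g_n)-\tilde g_n\|\le M\rho_n$. Let $e_n$ be the residual from projecting $\phi_n(g_n)$ on $\langle1,g_n\rangle$. The indexes $g_n$ and $\tilde g_n$ have mean zero and norm one, and their inner product is eventually positive. Therefore

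$$\|\tilde g_n-g_n\|\le2(\|e_n\|+M\rho_n).$$

It follows that $e_n\neq0$ and $\rho_n/\|e_n\|\to0$. Write $f_n=e_n/\|e_n\|=\chi_n(g_n)$.

Let $\Pi_n$ be the projection onto the orthogonal complement of

$$\langle1,\tilde h_{1n}\rangle\otimes L_2+L_2\otimes\langle1,h_{2n}\rangle.$$

It annihilates $1$, $g_n$ and $\tilde g_n$. Hence $\|\Pi_nf_n\|\le M\rho_n/\|e_n\|\to0$. Since $g_0$ is not additive, it determines the spaces $\langle1,h_1\rangle$ and $\langle1,h_2\rangle$. So $\Pi_n$ converges in operator norm to the projection $\Pi$ formed from these spaces, and $\|\Pi f_n\|\to0$.

*Step 3: compactness.* Let $\Delta_n(z)$ be the distance from $z$ to the nearer endpoint of $g_n(\mathcal X)$. The partial derivatives of $g_n$ are bounded above and below. So under the uniform distribution, $g_n$ has a density of at least $c\Delta_n(z)$, and $\int\chi_n^2\Delta_n\le C$. Along a subsequence, $\chi_n$ converges weakly in $L_2$ on compact subintervals of $T$ to a function $\chi$.

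For a continuous function $w$, a change of variables gives

$$I_n(x^1):=\int f_n(x^1,x^2)w(x^2)\,dx^2=\int\chi_n(z)\kappa_n(x^1,z)\,dz.\tag{10}$$

Here $\kappa_n$ is $w/\partial_2g_n$ evaluated at the point where $g_n(x^1,x^2)=z$, and is zero if there is no such point. This kernel is bounded and is supported where $\Delta_n(z)\ge c(1-|x^1|)$. For each $|x^1|<1$ it converges in $L_2(dz)$ to the corresponding kernel $\kappa$ of $g_0$. Hence

$$I_n(x^1)\to I(x^1):=\int\chi(z)\kappa(x^1,z)\,dz.$$

By the Cauchy–Schwarz inequality, $I_n(x^1)^2\le C\{1-\log(1-|x^1|)\}$, so the convergence also holds in $L_2$. The same is true with the coordinates exchanged.

The function $f_n-\Pi f_n$ is built from such integrals, with $w\in\{1,h_1,h_2\}$, so it converges in $L_2$. Thus $f_n$ converges in $L_2$ to a function $f$ with

$$\|f\|=1,\qquad f\perp\langle1,g_0\rangle,\qquad\Pi f=0.$$

Since (10) converges for every continuous $w$, we have $f=\chi(g_0)$.

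*Step 4: the limit.* The equation $\Pi f=0$ says that $f$ has the form (II). Its components are linear combinations of $1$, $h_j$ and integrals like $I$. These integrals are continuous on $(-1,1)$, because $\kappa(x^1,\cdot)$ is $L_2$-continuous in $x^1$. So $\chi$ has a continuous version on $T$. Since $g_0$ is $C^2$, Leibniz's rule then shows that the integrals are $C^1$, and hence so is $\chi$.

By Lemmas 5(II) and 4, $\chi$ is a polynomial of degree at most two on $T$. Its degree is two, because $f$ is nonzero and orthogonal to $\langle1,g_0\rangle$. Therefore

$$0=\Pi(g_0^2)=\Pi(2m_1m_2+h_1^2h_2^2).$$

Since $h_j^2\notin\langle1,h_j\rangle$, this forces $m_j-c_jh_j^2\in\langle1,h_j\rangle$ for constants with $2c_1c_2=-1$. So $g_0$ is a quadratic polynomial in $(h_1,h_2)$ with nondegenerate leading part $c_1h_1^2+h_1h_2+c_2h_2^2$. Shifting $h_1$ and $h_2$ removes the linear terms, and rescaling them gives (4). This contradicts the hypothesis. □

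To prove part (a), let $r=F(g)$ and $\hat r=\hat F(\hat g)$, and let $\|\cdot\|_P$ be the $L_2$ norm for the law of $X$. Let $r^*$ be a regression function in the net that is within $n^{-2/5}$ of $r$. For any $r'$ in the net with $\Delta=\|r'-r\|_P\ge2n^{-2/5}$, put

$$Z_i=\{Y_i-r'(X_i)\}^2-\{Y_i-r^*(X_i)\}^2.$$

Then $EZ_i\ge3\Delta^2/4$. By Assumption 4 and the boundedness of the class, $E|Z_i|^j\le C^jj!\,\Delta^2$ for $j\ge2$. Bernstein's inequality gives $P(\sum_iZ_i\le0)\le e^{-cn\Delta^2}$. By the union bound,

$$P(\|\hat r-r\|_P>\varepsilon)\le\exp(Cn^{1/5}-cn\varepsilon^2)\quad\text{for }\varepsilon\ge2n^{-2/5}.$$

Integrating gives $E\|\hat r-r\|^2\le Cn^{-4/5}$, uniformly over $\Theta_M$. Part (a) now follows from Lemma 8 and the bound

$$\|\hat F(g)-F(g)\|\le M\|\hat g-g\|+\|\hat r-r\|.$$

To prove part (b), write $g_0=\mu\pm S$ with $S=a^2+2ab-2b^2$. Monotonicity of $g_0$ gives $a'b'\ne0$. The ratio

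$$\frac{\partial_1g_0}{\partial_2g_0}=\frac{a'}{b'}\cdot\frac{a+b}{a-2b}$$

is not a product. Both main effects are quadratic in the factors of the cross-term. By the criterion at the start of section 4, $g_0$ is identified.

The square $S^2=a^4+4a^3b-8ab^3+4b^4$ has no term in $a^2b^2$. Hence

$$\begin{aligned}S_\varepsilon&:=S+\varepsilon S^2-16\varepsilon^2a^3b^3\\&=(a^2+\varepsilon a^4)+(-2b^2+4\varepsilon b^4)+2(a+2\varepsilon a^3)(b-4\varepsilon b^3)\end{aligned}$$

has the form (2). Let $g_\varepsilon=L_\varepsilon(S_\varepsilon)$, where the affine map $L_\varepsilon$ makes $g_\varepsilon$ increasing with mean zero and norm one. Define the quadratic $\phi_\varepsilon$ by $\phi_\varepsilon(g_0)=L_\varepsilon(S+\varepsilon S^2)$. Its coefficients differ from those of the identity by $O(\varepsilon)$, and its leading coefficient has exact order $\varepsilon$.

Let $F_\varepsilon=F_0\circ\phi_\varepsilon^{-1}$ on a fixed neighborhood of $g_0(\mathcal X)$, extended linearly to $\mathbb R$. For large $M$ and small $\varepsilon>0$, the pair $(F_\varepsilon,g_\varepsilon)$ lies in $\mathcal N_\eta$, and

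$$\sup_{\mathcal X}|F_\varepsilon(g_\varepsilon)-F_0(g_0)|\le C\varepsilon^2,\qquad\|g_\varepsilon-g_0\|\ge c\varepsilon.$$

The second inequality holds because $S^2\notin\langle1,S\rangle$. Moreover, $F_\varepsilon$ and $F_0$ are at $L_2$ distance at least $c\varepsilon$ on a fixed compact subinterval of $T$, on which both indexes have densities bounded away from zero.

Take $\varepsilon=n^{-1/4}$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cn\varepsilon^4=C$. Every test between them therefore has maximal error probability at least $e^{-C}/4$ (Tsybakov (2009), Theorem 2.2). This gives both lower bounds. □
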